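# On Wide Nonlinear CCA with Independent Gaussian Features: Exact High-Dimensional Optima for Isotropic Gaussian Views

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonlinear canonical correlation analysis (CCA) when the features of each view must be independent standard Gaussians. We work at the population level, with arbitrary encoders, and with views that share $d$ Gaussian factors of a common correlation $\rho$. For an explicit function $\Theta$, the total correlation of $L$ such features is at most $d\,\Theta(\rho)$, and this bound is attained up to $o(d)$ as $d$ and $L/d$ grow. We have $\Theta(\rho)=\rho$ up to $\rho=1/2$ and $\Theta(\rho)=2\rho^2$ from there to $2/3$, followed by infinitely many further phases. In the same limit, a linear probe on optimal features explains all of the variance of the factors if $\rho<1/2$, and none of it if $\rho>1/2$. We also find the exact weight at which a linear reconstruction term makes linear CCA optimal again. These results follow from a sharp characterization of the Hermite spectra of maps with Gaussian outputs, whose extremal examples are spherical spin glasses.

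## 1. Introduction

Many methods for multi-view representation learning reward features of one view for being correlated with features of another. They need a constraint that stops one good feature from being repeated. Deep CCA (DCCA; Andrew et al., 2013) and deep canonically correlated autoencoders (DCCAE; Wang et al., 2016) require the features of each view to be uncorrelated. Wang et al. found this constraint essential in their experiments, and asked whether independence would be better still. Recent joint-embedding methods aim for one version of that proposal, an isotropic Gaussian feature distribution (Balestriero and LeCun, 2025).

With uncorrelated features, the population problem is an eigenvalue problem. With Gaussian features it is an optimization over measure-preserving maps. For Gaussian factors with equal correlations, the two problems have the same linear solution when there are as many features as factors (Klindt et al., 2026). However, the number of factors is rarely known, and a representation may be much wider. The spectral relaxation is then very loose: its value tends to $(1-\rho)^{-d}-1$ as the width grows.

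This paper solves the wide problem for isotropic Gaussian factors. Our upper bounds hold in every dimension and at every width. Our constructions match them to within $\varepsilon d$ once $d$ and $L/d$ exceed a constant depending on $\varepsilon$ and $\rho$. We make three contributions.

- We determine how much weight a Gaussian encoder can place on each Hermite degree, for all degrees simultaneously (Theorem 1).
- We compute the optimal total correlation for every $\rho\in(0,1)$, including the whole range in which nonlinear encoders win (Theorem 2). Asymptotically, at most two consecutive degrees contribute, and the linear component disappears when $\rho>1/2$ (Corollary 3).
- For DCCAE with linear decoders, we find the smallest reconstruction weight that makes linear CCA optimal in all dimensions and against all widths (Corollary 4).

## 2. Multi-view learning with Gaussian features

**Notation.** Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\gamma_d)$ norm. The space $\mathcal W_k$ is spanned by the Hermite polynomials of total degree $k$. For vector-valued $u$, its coordinatewise projection onto $\mathcal W_k$ is $u_k$. We make two assumptions.

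- **A1 (views).** The factors $Z,Z'\sim\gamma_d$ are jointly Gaussian, with $\mathbb E\,ZZ'^\top=\rho I$ and $0<\rho<1$. The views $x$ and $y$ are injective Borel functions of $(Z,\nu)$ and $(Z',\nu')$, respectively. The private noise vectors $\nu,\nu'$ are independent of each other and of $(Z,Z')$, and may be absent.
- **A2 (features).** The encoders $f,g$ are Borel maps with $f(x)\sim\gamma_L$ and $g(y)\sim\gamma_L$. The pair $(f(x),g(y))$ need not be jointly Gaussian.

Put $\bar f(z)=\mathbb E[f(x)\mid Z=z]$. The *spectrum* of $f$ is the sequence $w_k(f)=\|\bar f_k\|^2/d$, $k\ge1$. Its first entry measures the quality of a linear probe:
$$\min_P\mathbb E|Z-Pf(x)|^2=d\,(1-w_1(f)).\tag{1}$$
By Mehler's formula, the total correlation satisfies
$$\mathbb E\langle f(x),g(y)\rangle=\sum_{k\ge1}\rho^k\langle\bar f_k,\bar g_k\rangle\le\frac d2\sum_{k\ge1}\rho^k\big(w_k(f)+w_k(g)\big),\tag{2}$$
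with equality when $\bar f=\bar g$.

### 2.1 Spectra of Gaussian encoders

Let $\mathcal K$ be the set of continuous, concave, nonincreasing functions $\phi:[0,1]\to(0,\infty)$. Define
$$c_1(\phi)=\phi(0),\qquad c_k(\phi)=k(k-1)\int_0^1q^{k-2}\phi(q)\,dq\quad(k\ge2),$$
and
$$\mathcal B=\Big\{w\in[0,\infty)^{\mathbb N}:\ \sum_{k\ge1}\frac{w_k}{c_k(\phi)}\le\int_0^1\frac{dq}{\phi(q)}\ \text{ for all }\phi\in\mathcal K\Big\}.$$

**Theorem 1.** *Assume A1.*

*(a) For all $d$ and $L$, every encoder satisfying A2 has $w(f)\in\mathcal B$.*

*(b) For every $K\in\mathbb N$ and $\varepsilon>0$ there is an $M$ with the following property. If $d\ge M$, $L\ge Md$ and $w\in\mathcal B$, then some encoder that satisfies A2 and depends only on $Z$ has $w_k(f)\ge w_k-\varepsilon$ for all $k\le K$.*

The proof is in Appendix A. For $\phi(q)=\ell+m(1-q)$, with $\ell>0$ and $m\ge0$, we have $c_k(\phi)=k\ell+m$. Every $w\in\mathcal B$ therefore satisfies
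$$\sum_{k\ge1}\frac{w_k}{k\ell+m}\le R(\ell,m):=\int_0^1\frac{ds}{\ell+ms}=\frac1m\log\Big(1+\frac m\ell\Big),\tag{3}$$
where $R(\ell,0)=1/\ell$. In particular $\sum_kw_k/k\le1$.

### 2.2 The correlation objective (DCCA)

Define
$$\Theta(\rho)=\min\big\{R(\ell,m):\ \ell>0,\ m\ge0,\ k\ell+m\le\rho^{-k}\text{ for all integers }k\ge1\big\}.\tag{4}$$
Section 4 shows that the minimizer is unique. Let $\mathcal T(\rho)$ be the set of $k$ whose constraints are tight there. To state the solution, put
$$E_k^2=\min_{z\ge0}\,(k+z)\frac{\log(1+z)}z,\qquad\tau_k=\frac1{k+z_k},\qquad I_k=\Big[1-\tau_k,\ \frac1{1+\tau_k}\Big],$$
where $z_k$ is the minimizing $z$, and $\log(1+z)/z$ equals $1$ at $z=0$.

**Theorem 2.** *Assume A1 and A2.*

*(a) For all $d$ and $L$, we have $\mathbb E\langle f(x),g(y)\rangle\le d\,\Theta(\rho)$.*

*(b) For each $\varepsilon>0$ there is an $M=M(\rho,\varepsilon)$ such that, whenever $d\ge M$ and $L\ge Md$, some encoders achieve at least $d\,(\Theta(\rho)-\varepsilon)$.*

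*(c) The intervals $I_1,I_2,\dots$ have disjoint nonempty interiors, lie in increasing order, and accumulate at $1$. On $I_k$ we have $\Theta(\rho)=E_k^2\rho^k$, and in its interior $\mathcal T(\rho)=\{k\}$. Between $I_k$ and $I_{k+1}$ we have $\mathcal T(\rho)=\{k,k+1\}$ and*
$$\Theta(\rho)=\frac{\rho^{k+1}}{(k+1)\rho-k}\,\log\frac{k\rho-k+1}{1-\rho}.$$

*Table 1: The first six phases. Decimals are rounded.*

| Range of $\rho$ | $\mathcal T(\rho)$ | $\Theta(\rho)$ |
|---|---|---|
| $(0,\,1/2)$ | $\{1\}$ | $\rho$ |
| $(1/2,\,2/3)$ | $\{2\}$ | $2\rho^2$ |
| $(2/3,\,0.792)$ | $\{2,3\}$ | $\frac{\rho^3}{3\rho-2}\log\frac{2\rho-1}{1-\rho}$ |
| $(0.792,\,0.828)$ | $\{3\}$ | $2.746\,\rho^3$ |
| $(0.828,\,0.877)$ | $\{3,4\}$ | $\frac{\rho^4}{4\rho-3}\log\frac{3\rho-2}{1-\rho}$ |
| $(0.877,\,0.890)$ | $\{4\}$ | $3.219\,\rho^4$ |

**Corollary 3.** *Assume A1 and A2, and suppose $\mathbb E\langle f(x),g(y)\rangle\ge d\,(\Theta(\rho)-\varepsilon)$. For a constant $\kappa$ depending only on $\rho$,*
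$$\sum_{k\notin\mathcal T(\rho)}\frac{w_k(f)}k\le\kappa\varepsilon.$$
*Moreover, $w_1(f)\ge1-\kappa\varepsilon$ if $\rho<1/2$, and $w_1(f)\le\kappa\varepsilon$ if $\rho>1/2$.*

**Interpretations.** The optimal encoders come from running an optimization problem backwards. Given $Z$, one outputs the coefficients of a Gaussian random polynomial whose maximum on the sphere lies in the direction of $Z$. The coefficients are marginally independent Gaussians. In the second phase they form a random quadratic form with top eigenvector $Z/|Z|$. A random projection argument then reduces the width to a constant multiple of $d$.

If features need only be uncorrelated and $L\ge d$, the optimum always contains $Z$ in its linear span. So for large $d$ and $L/d$, with $\rho>1/2$, it is the stronger constraint that destroys linear decodability.

The upper bound extends in two ways. It holds for unequal canonical correlations that are all at most $\rho$, because the final bound in (2) still holds. Also, if both feature laws are within Wasserstein-2 distance $\eta\sqrt d$ of $\gamma_L$, the total correlation is at most $d(\sqrt{\Theta(\rho)}+\eta)^2$. To see this, couple each feature vector to a Gaussian one, and apply the triangle inequality to $(\sum_{k\ge0}\rho^k\|\bar f_k\|^2)^{1/2}$.

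### 2.3 Adding reconstruction (DCCAE)

Take $x=Z$ and $y=Z'$. With linear decoders and a weight $\lambda\ge0$, the DCCAE objective is
$$J_\lambda(f,g)=\mathbb E\langle f(x),g(y)\rangle-\lambda\min_P\mathbb E|x-Pf(x)|^2-\lambda\min_Q\mathbb E|y-Qg(y)|^2 .$$
Linear CCA with $d$ features achieves $d\rho$.

**Corollary 4.** *In this setting, under A1 and A2, let $\lambda^*=\frac12(\max_{k\ge1}k\rho^k-\rho)$. If $\lambda\ge\lambda^*$, then $J_\lambda\le d\rho$ for all $d$ and $L$. If $\lambda<\lambda^*$, there is a $\delta>0$ such that $\sup J_\lambda\ge d(\rho+\delta)$ whenever $d$ and $L/d$ are large enough.*

## 3. Related work

### 3.1 Nonlinear CCA and its constraints

With uncorrelated features, population CCA is solved by the singular functions of a conditional expectation operator (Lancaster, 1958; Michaeli et al., 2016). Later singular functions are often functions of earlier ones, which has motivated stronger constraints (Blau and Michaeli, 2017). Painsky and Tishby (2018) maximize correlation under Gaussian marginals in order to bound the information bottleneck curve.

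The closest results are identifiability theorems for Gaussian factors (Han et al., 2026; Klindt et al., 2026) and for other latent geometries (Nicollier et al., 2026). They use spectral expansions in regimes where the linear functions are the leading eigenfunctions. That argument cannot determine the optimum under A2 when $L$ is much larger than $d$.

An elementary entropy argument gives a better bound for wide encoders. Write $Z$ and $Z'$ as $\sqrt\rho\,W$ plus independent noises. Then $\mathbb E|\mathbb E[f(x)\mid W]|^2\le2I(Z;W)=-d\log(1-\rho)$, and this bounds the total correlation. At $\rho=0.6$ it gives $0.916d$, whereas the exact limit is $0.72d$.

### 3.2 Spherical spin glasses

The free energy of a Gaussian random polynomial on the sphere was predicted by Crisanti and Sommers (1992), and established by Talagrand (2006) and Chen (2013). We use the zero-temperature formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). The numbers $E_k$ are the ground state energies of the pure $k$-spin models (Auffinger et al., 2013). Those results concern particular rotation-invariant processes. Theorem 1 shows that the same formula constrains every Gaussian encoder in every dimension.

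### 3.3 Other related tools

Our proof uses the largest expected value of a Gaussian process at a random index of prescribed law. This quantity goes back to Fernique, and Liu (2025) studies it by tensorization. The concavity in Lemma 3 is obtained from the matrix-valued Brascamp–Lieb method of Raufi (2013) and Cordero-Erausquin (2019). Its curvature computation is the real form of the Nakano semipositivity of the Fubini–Study metric. We claim no priority for that lemma, and prove it in full.

## 4. Evaluating the objectives

Here we derive Theorem 2 and the corollaries from Theorem 1. Both this section and the appendix use the following result.

**Lemma 1 (Ground state formula; Chen and Sen, 2017; Jagannath and Tobasco, 2017).** *Let $a\in\mathbb R^K$, and let $G_k\in(\mathbb R^N)^{\otimes k}$, $k\le K$, be independent tensors with independent standard Gaussian entries. Put $H_a(\sigma)=\sum_ka_kN^{(1-k)/2}\langle G_k,\sigma^{\otimes k}\rangle$. Then*
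$$\lim_{N\to\infty}\frac1N\,\mathbb E\max_{|\sigma|^2=N}H_a(\sigma)=\mathcal E(a):=\frac12\inf_{\phi\in\mathcal K}\Big[\sum_ka_k^2c_k(\phi)+\int_0^1\frac{dq}{\phi(q)}\Big].$$

The cited papers write the term $k=1$ as a deterministic external field of strength $|a_1|$. This is equivalent, by rotation invariance and $|G_1|/\sqrt N\to1$.

The function $\mathcal E$ is a limit of seminorms, and so is a seminorm. For $e\in\mathbb R^K$,
$$(e_1^2,\dots,e_K^2,0,\dots)\in\mathcal B\iff\langle e,a\rangle\le\mathcal E(a)\ \text{ for all }a\in\mathbb R^K.\tag{5}$$
The forward direction follows from $2e_ka_k\le a_k^2c_k+e_k^2/c_k$. For the converse, take $a_k=e_k/c_k(\phi)$. Applying (5) to a subgradient of $\mathcal E$ gives:
$$\text{for each }a\in\mathbb R^K\text{ there is }w\in\mathcal B\text{ with }\sum_{k\le K}|a_k|\sqrt{w_k}\ge\mathcal E(a).\tag{6}$$

### 4.1 The phases

We first prove Theorem 2(c). The function $R$ is strictly convex. The feasible set of (4) is bounded, and on it $R\to\infty$ as $\ell\to0$. Hence the minimizer exists and is unique, and only finitely many constraints matter.

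The sequence $\rho^{-j}-j\ell-m$ is strictly convex in $j$, and $R$ is decreasing in $\ell$. Thus $\mathcal T(\rho)$ consists of one integer or two consecutive integers.

On the line $k\ell+m=\rho^{-k}$, with $z=m/\ell$, we have $R=\rho^k(k+z)\log(1+z)/z$. So under constraint $k$ alone, the unique minimizer $P_k$ has value $E_k^2\rho^k$ and satisfies
$$j\ell+m=\rho^{-k}\big(1+(j-k)\tau_k\big).$$
By convexity in $j$, the point $P_k$ is feasible exactly when its neighboring constraints hold, that is, when $\rho\in I_k$. In the interior of $I_k$ only constraint $k$ is tight. The interiors are therefore disjoint, and they are nonempty because $1-\tau<1/(1+\tau)$ for $\tau>0$.

Since $\log(1+z)/z$ is strictly decreasing, adding the optimality inequalities for $z_k$ and $z_{k+1}$ gives $z_{k+1}\ge z_k$. Thus $\tau_k$ decreases strictly to zero, which orders the intervals.

If $\mathcal T(\rho)=\{j\}$, the minimizer is $P_j$, so $\rho\in I_j$. If $\mathcal T(\rho)=\{j,j+1\}$, then
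$$\frac1{1+\tau_j}\le\rho\le1-\tau_{j+1}.$$
Otherwise $P_j$ would satisfy constraint $j+1$ strictly, or $P_{j+1}$ would satisfy constraint $j$ strictly. A small step toward that point would stay feasible and decrease $R$.

Consequently, the tight set between $I_k$ and $I_{k+1}$ is $\{k,k+1\}$. Solving these two equations gives
$$\ell=\rho^{-k-1}(1-\rho),\qquad m=\rho^{-k-1}\big((k+1)\rho-k\big),$$
and hence the stated formula. ∎

The inequality $\log(1+z)\ge2z/(2+z)$ shows that $z_1=z_2=0$. Thus $I_1=[0,1/2]$ and $I_2=[1/2,2/3]$, and $1\notin\mathcal T(\rho)$ when $\rho>1/2$.

### 4.2 The optimal correlation

For two consecutive degrees, affine functions suffice in Lemma 1. This is the familiar case of one-step replica symmetry breaking, and it has a short direct proof.

**Lemma 2.** *If $k\ge2$ and $a$ is supported on $\{k,k+1\}$, then*
$$2\mathcal E(a)=\inf_{\ell>0,\,m\ge0}\Big[R(\ell,m)+\sum_ja_j^2(j\ell+m)\Big].$$

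**Proof.** Let $\phi\in\mathcal K$ be non-affine, and let $\psi$ be its projection onto the affine functions in $L^2(q^{k-2}dq)$. Then $\phi$ and $\psi$ have the same $c_k$ and $c_{k+1}$.

The difference $\phi-\psi$ is concave and orthogonal to affine functions, so it changes sign twice. It is nonnegative on an interval $[q_1,q_2]\subset(0,1)$ and nonpositive outside it. Hence $\psi$ extends a chord of $\phi$, is nonincreasing, and has $\psi(1)\ge\phi(1)>0$. So $\psi\in\mathcal K$.

The function $\theta=q^{2-k}\psi^{-2}$ is log-convex, and therefore convex. Let $\bar\theta$ be its affine interpolant at $q_1,q_2$. Then $(\phi-\psi)(\theta-\bar\theta)\le0$, and so
$$\int_0^1\Big(\frac1\phi-\frac1\psi\Big)\ge-\int_0^1\frac{\phi-\psi}{\psi^2}=-\int_0^1(\phi-\psi)(\theta-\bar\theta)\,q^{k-2}dq\ge0.\qquad∎$$

**Proof of Theorem 2(a) and (b).** Let $(\ell,m)$ solve (4). By (3), every $w\in\mathcal B$ satisfies
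$$\Theta(\rho)-\sum_k\rho^kw_k\ \ge\ \sum_k\Big(\frac1{k\ell+m}-\rho^k\Big)w_k\ \ge\ 0.\tag{7}$$
Together with (2) and Theorem 1(a), this proves (a).

For (b), we use the same function of the factors in both views. By Theorem 1(b), it suffices to find a finitely supported $w\in\mathcal B$ with $\sum_k\rho^kw_k\ge\Theta(\rho)$. If $\rho\le1/2$, take $w=(1,0,\dots)$, the spectrum of the identity.

If $\rho>1/2$, Lagrange duality for (4) gives multipliers $a_j^2$, supported on $\mathcal T(\rho)$, such that
$$\Theta(\rho)=\inf_{\ell>0,\,m\ge0}\Big[R(\ell,m)+\sum_ja_j^2(j\ell+m-\rho^{-j})\Big]=2\mathcal E(a)-\sum_ja_j^2\rho^{-j}.$$
The second equality is Lemma 2. Take $w$ from (6), truncated to the support of $a$, and sum the inequalities $\rho^jw_j\ge2|a_j|\sqrt{w_j}-a_j^2\rho^{-j}$. ∎

### 4.3 Linear probes and linear decoders

**Proof of Corollary 3.** By (2), and (7) applied to $g$, we have $\sum_k\rho^kw_k(f)\ge\Theta(\rho)-2\varepsilon$. For $k\notin\mathcal T(\rho)$, the coefficient of $w_k$ in the middle of (7) is positive, and it is asymptotic to $1/(k\ell)$. It is therefore at least a positive constant times $1/k$. This proves the first claim, and with it the claim for $\rho>1/2$.

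If $\rho<1/2$, then $\mathcal T(\rho)=\{1\}$ and $\rho^k\le\rho/k$. Hence
$$\rho\,w_1(f)\ge\rho-2\varepsilon-\rho\sum_{k\ge2}\frac{w_k(f)}k,$$
and it remains to enlarge $\kappa$. ∎

**Proof of Corollary 4.** Put $b=\rho+2\lambda$. By (1) and (2), $J_\lambda/d$ is at most the average over the two encoders of
$$bw_1+\sum_{k\ge2}\rho^kw_k-2\lambda,$$
with equality when $f=g$. If $\lambda\ge\lambda^*$, this expression is at most $b\sum_kw_k/k-2\lambda\le\rho$.

Otherwise choose $k\ge2$ with $k\rho^k>b$. Let $a_k^2=1/(k(k-1))$ and $a_1^2=1-ka_k^2$, with all other entries zero. For $\phi\in\mathcal K$, the inequalities $1/\phi\ge2-\phi$ and $\phi\le\phi(0)$ give
$$a_1^2c_1(\phi)+a_k^2c_k(\phi)+\int_0^1\frac1\phi\ \ge\ 2+\phi(0)\Big(a_1^2-\int_0^1(1-q^{k-2})\,dq\Big)=2.$$
So $\mathcal E(a)\ge1$. By (6) and Cauchy–Schwarz, some $w\in\mathcal B$ satisfies
$$bw_1+\rho^kw_k\ge\Big(\frac{a_1^2}b+\frac{ka_k^2}{k\rho^k}\Big)^{-1}>b.$$
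Theorem 1(b) completes the proof. ∎

## 5. Conclusion

For isotropic Gaussian factors and wide encoders in high dimension, the effect of an independent Gaussian constraint depends sharply on the correlation between the views. Below $1/2$, the constraint removes all gain from redundant nonlinear features. Above $1/2$, nonlinear features win, and the optimum hides the factors from a linear probe. A sufficiently weighted reconstruction term restores the linear optimum, which gives one reason to combine correlation and autoencoder objectives.

Several cases remain open. For unequal correlations we have only an upper bound, and we have not found the optimum at a fixed ratio $L/d>1$. Independent features with non-Gaussian marginals are not covered. Our results also concern population optima, and do not say whether gradient training reaches them.

## Appendix A. Analysis of Gaussian encoders

For $u\in L^2(\gamma_N;\mathbb R^L)$ with coordinates $u^1,\dots,u^L$, define
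$$\Phi(u)=\sup\mathbb E\langle S,u(Z)\rangle,\qquad\Gamma_u=\sum_lu^l\otimes u^l.$$
The supremum is over all couplings of $Z\sim\gamma_N$ and $S\sim\gamma_L$, and $\Gamma_u$ is an operator on $L^2(\gamma_N)$. Writing $\oplus$ for concatenation, we have $\Gamma_{u\oplus v}=\Gamma_u+\Gamma_v$. We use three properties of $\Phi$.

- **P1.** For maps into $\mathbb R^L$, Cauchy–Schwarz gives $|\Phi(u)-\Phi(v)|\le\sqrt L\,\|u-v\|$.
- **P2.** If $\Gamma_u\preceq t^2\Gamma_v$ with $t>0$, then $\Phi(u)\le t\Phi(v)$. Indeed, $u=tBv$ for a contraction $B$, and $B^\top S$ becomes standard Gaussian after adding independent centered noise. In particular, $\Phi(u)$ depends only on $\Gamma_u$.
- **P3.** If $u$ takes the values $y_0,\dots,y_r$ on cells of masses $\mu_i>0$, Kantorovich duality gives
$$\Phi(u)=\inf_b\Big[\mathbb E\max_i\big(\langle S,y_i\rangle+b_i\big)-\sum_i\mu_ib_i\Big].$$
The Sudakov–Fernique inequality states that, among Gaussian vectors with the same means, larger increment variances give a larger expected maximum (Vitale, 2000). Thus increasing the distances $|y_i-y_j|$ cannot decrease $\Phi$.

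### A.1 Concavity in the covariance

**Lemma 3.** *For $0\le t\le1$, we have $\Phi(\sqrt{1-t}\,u\oplus\sqrt t\,v)\ge(1-t)\Phi(u)+t\Phi(v)$.*

**Proof.** By P1 we may assume that $u$ and $v$ are constant on the cells of a common finite partition. In P3, set $b_0=0$ and subtract the centered variable $\langle S,y_0\rangle$. Then $\Phi$ is a function of the $r\times r$ matrix $C_{ij}=\langle y_i-y_0,y_j-y_0\rangle$, and we must show that this function is concave.

Let $F(x)=\log(1+\sum_{i=1}^re^{x_i})$ and
$$\Psi(C)=\inf_{b\in\mathbb R^r}\Big[\mathbb E_{X\sim\mathcal N(b,C)}F(X)-\sum_{i=1}^r\mu_ib_i\Big].$$
Then $\beta^{-1}\Psi(\beta^2C)$ differs from $\Phi$ by at most $\beta^{-1}\log(r+1)$. Since $\Psi$ is continuous, it suffices to prove that $\Psi$ is concave on $C\succ0$.

**Computing the second derivative.** Put $p=\nabla F$ and $\Sigma=\nabla^2F\succ0$. At a fixed $x$, let $V+p$ be the $i$th basis vector with probability $p_i$, and zero with the remaining probability. The derivatives of $F$ of order at least two are the cumulants of $V$. For a symmetric matrix $D$, this gives
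$$\nabla^3F[D]=\operatorname{Cov}(V^\top DV,\,V),\qquad\nabla^4F[D,D]=\operatorname{Var}(V^\top DV)-2\operatorname{tr}(D\Sigma D\Sigma).\tag{8}$$
Moreover, $V^\top DV=(\operatorname{diag}D-2Dp)^\top V+\text{const}$ is affine in $V$. Therefore
$$\nabla^3F[D]^\top\Sigma^{-1}\nabla^3F[D]-\nabla^4F[D,D]=2\operatorname{tr}(D\Sigma D\Sigma).\tag{9}$$

The objective defining $\Psi$ is coercive in $b$ and has a positive definite Hessian. So its minimizer $b$ is unique and depends smoothly on $C$. From now on, $\mathbb E$ is taken over $X\sim\mathcal N(b,C)$. The heat equation and (8) give
$$\begin{aligned}\frac{d^2}{dt^2}\Psi(C+tD)\Big|_{t=0}&=\min_{h\in\mathbb R^r}\mathbb E\Big(\tfrac12\sum_{i,j}D_{ij}\partial_i\partial_j+h\cdot\nabla\Big)^2F\\&=\min_{h\in\mathbb R^r}\mathbb E\,(Dp-h)^\top\Sigma\,(Dp-h)-\tfrac12\,\mathbb E\operatorname{tr}(D\Sigma D\Sigma).\end{aligned}\tag{10}$$
In the second line we absorbed $\frac12\operatorname{diag}D$ into $h$.

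**Bounding the first term.** Give $\mathbb R^r$-valued functions the inner product $\langle\zeta,\zeta'\rangle_\Sigma=\mathbb E\,\zeta^\top\Sigma\zeta'$. Write the density of $X$ as $e^{-\Upsilon}$. The adjoint of $\partial_j$ is
$$\delta_j=-\partial_j-\Sigma^{-1}(\partial_j\Sigma)+\partial_j\Upsilon.$$
Let $\mathcal A=\sum_j\delta_j\partial_j$. For smooth, compactly supported $\zeta$, let $U$ be the matrix with columns $U_j=\partial_j\zeta$, and let $U^s$ be its symmetric part. Commuting $\partial_k$ with $\delta_j$ gives
$$\|\mathcal A\zeta\|_\Sigma^2=\sum_{j,k}\|\partial_j\partial_k\zeta\|_\Sigma^2+\mathbb E\sum_{j,k}U_k^\top\Big[(\partial_j\partial_k\Upsilon)\Sigma+(\partial_k\Sigma)\Sigma^{-1}(\partial_j\Sigma)-\partial_j\partial_k\Sigma\Big]U_j.$$
The term containing $\Upsilon$ is nonnegative, because $\Upsilon$ is convex. The last two terms sum to the left side of (9) with $U^s$ in place of $D$. Hence
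$$\|\mathcal A\zeta\|_\Sigma^2\ge2\,\mathbb E\operatorname{tr}(U^s\Sigma U^s\Sigma).$$
The Jacobian of $Dp$ is $D\Sigma$, and $\Sigma D\Sigma$ is symmetric. Cauchy–Schwarz now yields
$$\langle Dp,\mathcal A\zeta\rangle_\Sigma=\mathbb E\operatorname{tr}(\Sigma D\Sigma U^s)\le\Big(\tfrac12\,\mathbb E\operatorname{tr}(D\Sigma D\Sigma)\Big)^{1/2}\|\mathcal A\zeta\|_\Sigma.\tag{11}$$

The functions $\mathcal A\zeta$ are dense in the orthogonal complement of the constants. To see this, let $\omega$ be orthogonal to all of them. Then $\mathcal A\omega=0$ weakly, so $\omega$ is smooth by elliptic regularity. For a compactly supported cutoff $\chi$, integration by parts gives
$$\sum_j\|\partial_j(\chi\omega)\|_\Sigma^2=\mathbb E\,|\nabla\chi|^2\,\omega^\top\Sigma\omega.$$
Take $\chi=1$ on growing balls, with $\sup|\nabla\chi|\to0$. It follows that $\omega$ is constant.

Thus (11) bounds the distance from $Dp$ to the constants, and (10) is nonpositive. ∎

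### A.2 Hermite tensors and the sphere

In the rest of the appendix, implicit constants may depend on $K$. Let $\mathrm{He}_k(x)=(-1)^ke^{|x|^2/2}\nabla^ke^{-|x|^2/2}$ on $\mathbb R^N$, and set
$$h_k(x)=N^{(1-k)/2}\,\mathrm{He}_k(x),\qquad s_k(x)=N^{(1-k)/2}\,\hat x^{\otimes k},\qquad\hat x=\sqrt N\,x/|x|.$$
The coordinates of $h_k$ lie in $\mathcal W_k$, and $\Gamma_{h_k}$ is $k!\,N^{1-k}$ times the projection onto $\mathcal W_k$.

We use the standard net bound $\mathbb E\|G\|_{\rm inj}^2=O(N)$ for a standard Gaussian tensor of order at most $K$. Here $\|G\|_{\rm inj}$ is the largest pairing of $G$ with a tensor product of unit vectors.

**Lemma 4.** *For $k\le K$, we have $\|h_k-s_k\|=O(1)$. Under every coupling of $Z\sim\gamma_N$ and $G_k$, we also have $\mathbb E|\langle G_k,h_k(Z)-s_k(Z)\rangle|=O(\sqrt N)$.*

**Proof.** The difference $h_k-s_k$ is the sum of $((|x|/\sqrt N)^k-1)s_k$ and boundedly many terms
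$$\pm N^{(1-k)/2}\,I^{\otimes j}\otimes x^{\otimes(k-2j)},\qquad j\ge1,$$
with permuted indices. The first term has $L^2$ norm $O(1)$, and the others have norm $O(N^{(1-j)/2})$.

Contracting $G_k$ with $N^{-j/2}I^{\otimes j}$ gives another standard Gaussian tensor. So the pairing of $G_k$ with each term is at most the Euclidean norm of that term times the injective norm of a standard Gaussian tensor. Cauchy–Schwarz finishes the proof. ∎

### A.3 Proof of Theorem 1(a)

We show that for $u=u_1+\dots+u_K:\mathbb R^d\to\mathbb R^L$ and $a\in\mathbb R^K$,
$$\|u_k\|^2\le d\,a_k^2\ \text{ for all }k\quad\Longrightarrow\quad\Phi(u)\le d\,\mathcal E(a).\tag{12}$$
This suffices. Take $u_k=a_k\bar f_k/\sqrt{w_k(f)}$, omitting terms with $w_k(f)=0$, and use the coupling $S=f(x)$. Then (12) gives $\sum_ka_k\sqrt{w_k(f)}\le\mathcal E(a)$. By (5), every truncation of $w(f)$ lies in $\mathcal B$, and hence so does $w(f)$.

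**Taking copies.** Fix $u$ and $a$, let $N=nd$, and let $n\to\infty$. Define $\tilde u:\mathbb R^N\to\mathbb R^{nL}$ by applying $u$ to $n$ separate blocks of coordinates. Product couplings show that $\Phi(\tilde u)\ge n\Phi(u)$.

**Removing the non-harmonic part.** Let $\mathcal H_k$ be the kernel of the Laplacian $\Delta$ on $\mathcal W_k\subset L^2(\gamma_N)$. It is the space of homogeneous harmonic polynomials of degree $k$. With adjoints taken in $L^2(\gamma_N)$, we have $[\partial_i,\partial_i^*]=1$, so
$$\Delta\Delta^*=\Delta^*\Delta+4\sum_i\partial_i^*\partial_i+2N\succeq2N.$$
Each $\psi\in\mathcal W_k$ is therefore within $\|\Delta\psi\|/\sqrt{2N}$ of $\mathcal H_k$. For the $nL$ coordinates of $\tilde u_k$, the norms $\|\Delta\psi\|$ do not depend on $n$.

Let $v$ be the coordinatewise projection of $\tilde u$ onto $\mathcal H_1\oplus\dots\oplus\mathcal H_K$. Then $\|\tilde u-v\|=O(1)$, and P1 gives
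$$n\Phi(u)\le\Phi(v)+O(\sqrt N),\qquad\|v_k\|^2\le Na_k^2.$$

**Averaging over rotations.** Let $\bar\Gamma$ be the Haar average of $\Gamma_{v\circ Q}$ over orthogonal matrices $Q$. These operators form a compact set in a finite-dimensional space, so $\bar\Gamma$ is a finite convex combination of them. Every $v\circ Q$ has the same value of $\Phi$. Lemma 3 therefore gives a map $\bar v$ with $\Gamma_{\bar v}=\bar\Gamma$ and $\Phi(\bar v)\ge\Phi(v)$.

The spaces $\mathcal H_k$ are irreducible and pairwise inequivalent under the orthogonal group, with dimensions $(1+o(1))N^k/k!$. By Schur's lemma, $\bar\Gamma$ acts on $\mathcal H_k$ as the scalar
$$\frac{\|v_k\|^2}{\dim\mathcal H_k}\le(1+o(1))\,a_k^2\,k!\,N^{1-k}.$$
Thus $\bar\Gamma\preceq(1+o(1))\Gamma_h$, where $h=\bigoplus_ka_kh_k$. By P2 and Lemma 4,
$$n\Phi(u)\le(1+o(1))\,\mathbb E\max_{|\sigma|^2=N}H_a(\sigma)+O(\sqrt N).$$
Divide by $n$ and apply Lemma 1 to obtain (12). ∎

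### A.4 Proof of Theorem 1(b)

Now take $N=d$. Fix $\eta\in(0,1/2)$, and let $d$ be large in terms of $K$ and $\eta$. The implicit constants below depend only on $K$. The convergence in Lemma 1 is uniform on $|a|=1$, since it is convergence of seminorms on $\mathbb R^K$.

**Coupling to the maximizer.** For $a\in\mathbb R^K$, choose a measurable maximizer of $H_a$. Apply one independent Haar rotation to both this maximizer and the tensors $G_k$. Then give the maximizer an independent $\chi_d$ length. This couples standard Gaussian tensors with $Z\sim\gamma_d$ so that $\hat Z$ maximizes $H_a$.

Choose an $\eta^3\sqrt d$-net of the sphere with at most $(3/\eta^3)^d$ points. Let $y_k(x)$ be $s_k$ evaluated at a net point nearest to $\hat x$. On the sphere, $s_k$ is $k$-Lipschitz and $\langle G_k,s_k\rangle$ is $k\|G_k\|_{\rm inj}$-Lipschitz. Hence, for every $a$,
$$\Phi\Big(\bigoplus_ka_ky_k\Big)\ge d\big(\mathcal E(a)-O(\eta)|a|\big),\qquad\|h_k-y_k\|=O(\eta^3\sqrt d).\tag{13}$$

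**Reducing the width.** Let $\Pi_k$ have $L_0=O(d\eta^{-2}\log(1/\eta))$ rows and independent $\mathcal N(0,1/L_0)$ entries. By the lemma of Johnson and Lindenstrauss (1984), for a suitable constant in $L_0$, with probability tending to one $\Pi_k$ preserves all distances between values of $y_k$ to within a factor $1\pm\eta$.

For any fixed function $u$, the variable $\|\Pi_ku\|^2$ has mean $\|u\|^2$ and variance at most $2\|u\|^4/L_0$. So we can fix matrices that preserve those distances and also satisfy
$$\|\Pi_kh_k\|\le(1+\eta)\sqrt d,\qquad\|\Pi_k(h_k-y_k)\|=O(\eta^3\sqrt d).$$

In (13), replacing $y_k$ by $\Pi_ky_k$ costs at most a factor $1-\eta$, by P3. Replacing $\Pi_ky_k$ by $\Pi_kh_k$ then costs $O(\sqrt{L_0d}\,\eta^3|a|)=O(\eta d|a|)$, by P1. Thus the maps $v_k=\Pi_kh_k/(1+\eta)$ have coordinates in $\mathcal W_k$, and
$$\|v_k\|\le\sqrt d,\qquad\Phi\Big(\bigoplus_ka_kv_k\Big)\ge d\big(\mathcal E(a)-O(\eta)|a|\big)\quad\text{for all }a.\tag{14}$$

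**Reaching a given spectrum.** Consider the vectors
$$e=\big(d^{-1}\,\mathbb E\langle S_k,v_k(Z)\rangle\big)_{k\le K}$$
arising from all couplings of $Z$ with $S=(S_1,\dots,S_K)\sim\gamma_{KL_0}$. They form a convex set, whose support function is $d^{-1}\Phi(\bigoplus_ka_kv_k)$.

Let $w\in\mathcal B$. By (5) and (14), this support function is at least $\sum_ka_k\sqrt{w_k}-O(\eta)|a|$. By separation, some coupling has $e$ within $O(\eta)$ of $(\sqrt{w_k})_{k\le K}$.

Define $w_k(S)$ from $\mathbb E[S\mid Z]$ as before. Cauchy–Schwarz gives $w_k(S)\ge e_k^2$. Since $w_k\le k$, we obtain $w_k(S)\ge w_k-O(\eta)$ for $k\le K$. Appending independent Gaussian coordinates gives any width $L\ge KL_0$.

**Making the encoder deterministic.** Take refining finite partitions of $\mathbb R^d$ that generate its Borel sets. On each cell $A$ of the $j$th partition, define $f^{(j)}$ to push $\gamma_d(\cdot\mid A)$ forward to the law of $S$ given $Z\in A$. This is possible because $\gamma_d$ has no atoms.

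Then $f^{(j)}(Z)\sim\gamma_L$. Also $\mathbb E f^{(j)}(Z)\psi(Z)=\mathbb E S\psi(Z)$ whenever $\psi$ is constant on the cells. By approximation, the left side converges to the right side for every $\psi\in L^2(\gamma_d)$. Each $\mathcal W_k$ is finite-dimensional, so $w_k(f^{(j)})\to w_k(S)$.

By A1, $Z$ is a Borel function of $x$, so each $f^{(j)}$ defines an encoder. Choosing $\eta$ small and then $j$ large completes the proof. ∎
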